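# Open-Loop and Closed-Loop Solvabilities Coincide for Generic Drifts in Stochastic LQ Problems with Irreducible Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the finite-horizon stochastic linear quadratic (LQ) problem with indefinite weights. The coefficient matrices are deterministic functions of time and of a homogeneous irreducible Markov chain with at least two states. Closed-loop solvability is known to require a regular solution of the Riccati equation, while open-loop solvability is strictly weaker. We prove that this gap is exceptional. If the random inhomogeneous drift lies outside finitely many meagre affine subspaces, then an optimal control at a single initial pair already forces regular solvability, and open-loop and closed-loop solvabilities are equivalent. We also construct one drift perturbation, independent of the coefficients, that makes open-loop solvability for all initial states and regimes equivalent to closed-loop solvability. This second result assumes that the control enters the drift through a bounded matrix and that the unperturbed inhomogeneous terms depend only on time and regime. Finally, finiteness and quadratic growth of the homogeneous cost in one initial regime are shown to be equivalent to regular solvability with a bounded pseudo-inverse. All three results fail for a single regime.

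**Keywords:** linear quadratic optimal control, Markov regime switching, Riccati equation, open-loop solvability, closed-loop solvability, Baire category.

**AMS Mathematics Subject Classification.** 49N10, 49N35, 93E20.

## 1 Introduction

The Riccati approach to stochastic LQ control goes back to Wonham [14] and Bismut [2]. Chen et al. [3] observed that the control weight need not be positive definite, which made the existence of optimal controls a delicate question. Sun and Yong [9] and Sun et al. [7] separated two notions of solvability. Open-loop solvability asks for an optimal control at a given initial pair. Closed-loop solvability asks for one affine feedback that is optimal for all initial states.

For systems modulated by a Markov chain, the corresponding theory is due to Zhang and Li [18]; see also the published version by Zhang et al. [19]. They proved that closed-loop solvability is equivalent to regular solvability of the Riccati equation together with a range condition on a backward stochastic differential equation (BSDE). They also proved that uniform convexity of the cost is equivalent to strongly regular solvability. The uniformly convex theory has since been carried over to random coefficients by Sun et al. [8] and Wen et al. [13], and to jumps of the state by Ding et al. [4] and Wu et al. [15].

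Without uniform convexity, the picture depends on the horizon. On an infinite horizon, the two solvabilities agree for stabilizable time-invariant systems; see Sun and Yong [10] and Wu et al. [16]. On a finite horizon, there are open-loop solvable problems that are not closed-loop solvable [7, 12, 19]. Later work therefore enlarged the class of solutions. Wang et al. [11] and Wen et al. [12] studied weak closed-loop strategies, whose gains need not be square integrable up to the terminal time. Recently, Zhang et al. [17] represented the value of degenerate problems in a Brownian filtration by a Riccati equation with a compensating measure. We keep the original notions of strategy and regular solution, and show that under regime switching the finite-horizon gap occurs only for exceptional drifts.

Our first contribution, Theorem 5.1, strengthens the closed-loop theorem of [18] under the same integrability assumptions. Suppose that the chain is homogeneous and irreducible with $L\ge2$ states. For every inhomogeneous drift $b$ outside $L$ meagre affine subspaces, *one open-loop optimal control at one initial pair* yields a regular solution of the entire Riccati system on the remaining time interval. It also yields a feedback that is optimal for all initial states in that initial regime. The known counterexamples show that some exceptional set is unavoidable.

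Our second contribution, Theorem 6.1, replaces Baire category by an explicit process $b_*$, built from the jump times of the chain. Suppose that the control coefficient $B$ in the drift is bounded and that the inhomogeneous terms are deterministic functions of time and regime. Once any nonzero multiple of $b_*$ is added to the drift, open-loop solvability for all initial states and regimes is equivalent to closed-loop solvability. The same $b_*$ serves all such systems. It acts by destroying open-loop solvability whenever the Riccati equation has no regular solution.

Our third contribution, Theorem 7.1, extends the uniform convexity theorem of [18] to costs whose Hessian has a kernel. Finiteness and quadratic growth of the homogeneous cost in one initial regime characterize regular solutions whose effective control weight has a bounded pseudo-inverse.

These results have no single-regime counterpart, since all three are false for $L=1$. The reason is that a control acting on the diffusion can cancel a Brownian disturbance as it occurs, but cannot do so for a disturbance triggered by a jump of the chain. The regularization used in Section 4 follows [7]. The logarithmic divergence in Section 6 has a scalar precursor in the reachability condition of Bank et al. [1].

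Section 2 formulates the problem. Section 3 represents the cost functional and relates the problems posed at different initial times. Section 4 gives a criterion for regular solvability. Sections 5–7 contain the three main theorems, and Section 8 examines their hypotheses through examples.

## 2 Preliminaries and Model Formulation

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a one-dimensional Brownian motion $W$ and an independent right-continuous Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$. Let $\mathbb F=\{\mathcal F_s\}$ be their augmented natural filtration, and fix $T>0$. For a matrix $M$, we write $|M|$, $\mathcal R(M)$ and $M^\dagger$ for its Frobenius norm, range and Moore–Penrose inverse. We use the following spaces of $\mathbb F$-progressive processes:

$$
\mathcal U[t,T]=L^2_{\mathbb F}(t,T;\mathbb R^m),\qquad
\mathfrak B=L^2_{\mathbb F}(\Omega;L^1(0,T;\mathbb R^n)).
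$$

The second is a Banach space with $\|b\|^2=\mathbb E(\int_0^T|b|\,ds)^2$. A subset of $\mathfrak B$ is *meagre* if it is a countable union of nowhere dense sets. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The letter $c$ denotes a constant that may change from line to line.

**(H0)** $L\ge2$, the chain is time-homogeneous and irreducible with generator $(\lambda_{ij})$, and $\mathbb P(\alpha(0)=i)>0$ for all $i$.

The last requirement only serves to place all initial regimes on one probability space. Under (H0), the transition probabilities $p_{ij}(h)$ are positive for $h>0$, and

$$
\pi_0:=\min_{s\in[0,T],\,i\in\mathcal S}\mathbb P(\alpha(s)=i)>0.
$$

Write $\mathbb P_{t,i}=\mathbb P(\cdot\mid\alpha(t)=i)$, with expectation $\mathbb E_{t,i}$. The state equation and the cost functional are

$$
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X(t)=x, \tag{2.1}
$$

$$
\begin{aligned}
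J(t,x,i;u)=\mathbb E_{t,i}\Big\{&\langle GX(T)+2g,X(T)\rangle\\
&+\int_t^T\big[\langle QX+2q,X\rangle+2\langle SX,u\rangle+\langle Ru+2\rho,u\rangle\big]ds\Big\}.
\end{aligned}
$$

In stochastic expressions, $A$ stands for $A(s,\alpha(s))$, $G$ for $G(\alpha(T))$, and so on. The coefficient matrices are deterministic and satisfy the following for each $j\in\mathcal S$.

**(H1)** $A(\cdot,j)\in L^1$, $B(\cdot,j),C(\cdot,j)\in L^2$ and $D(\cdot,j)\in L^\infty$. Moreover, $b\in\mathfrak B$ and $\sigma\in L^2_{\mathbb F}(0,T;\mathbb R^n)$.

**(H2)** $G(j)$, $Q(\cdot,j)$ and $R(\cdot,j)$ are symmetric, with $Q(\cdot,j)\in L^1$, $S(\cdot,j)\in L^2$ and $R(\cdot,j)\in L^\infty$. Moreover, $g\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$, $q\in\mathfrak B$ and $\rho\in\mathcal U[0,T]$.

These three assumptions are in force in Sections 3–7. Put $\bar A(s)=\max_j|A(s,j)|$ and $\bar B(s)=\max_j|B(s,j)|$. For square-integrable $\mathcal F_t$-measurable initial states, we have the standard estimate

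$$
\mathbb E\sup_{t\le s\le T}|X(s)|^2\le c\big(\|X(t)\|^2+\|u\|^2+\|b\|^2+\|\sigma\|^2\big). \tag{2.2}
$$

It also holds under $\mathbb P_{t,i}$, with $c$ independent of $(t,i)$.

**Problem (M-SLQ).** Given $(t,x,i)\in[0,T)\times\mathbb R^n\times\mathcal S$, minimize $J(t,x,i;u)$ over $u\in\mathcal U[t,T]$.

When $b,\sigma,g,q,\rho$ vanish, the cost and its infimum are denoted by $J^0$ and $V^0$.

**Definition 2.1.** (i) The problem is *open-loop solvable at $(t,x,i)$* if the infimum is attained.

(ii) A *closed-loop strategy* is a pair $(\Theta,v)$ with $\Theta(\cdot,j)\in L^2(t,T;\mathbb R^{m\times n})$ for all $j$ and $v\in\mathcal U[t,T]$. The problem is *closed-loop solvable at $(t,i)$* if the outcome $u=\Theta X+v$ of one strategy is optimal at $(t,x,i)$ for every $x$. It is *closed-loop solvable on $[t,T]$* if one strategy has this property for every $i$.

Set $\hat S=B^\top P+D^\top PC+S$ and $\hat R=R+D^\top PD$. With all functions evaluated at $(s,j)$ unless indicated otherwise, the Riccati equation is

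$$
\begin{cases}
\dot P+PA+A^\top P+C^\top PC+Q-\hat S^\top\hat R^\dagger\hat S+\sum_k\lambda_{jk}P(s,k)=0,\\
P(T,j)=G(j),\qquad j\in\mathcal S.
\end{cases}\tag{2.3}
$$

An absolutely continuous symmetric solution on $[t,T]$ is *regular* if, for every $j$,

$$
\hat R\ge0\ \text{ and }\ \mathcal R(\hat S)\subseteq\mathcal R(\hat R)\quad\text{a.e.},\qquad \hat R^\dagger\hat S\in L^2(t,T;\mathbb R^{m\times n}).
$$

It is *strongly regular* if $\hat R$ is uniformly positive definite. We shall use the following known result.

**Theorem 2.2** ([18, Theorem 6.3]; see also [19]). *Let (H1)–(H2) hold. Suppose that, for some $\varepsilon>0$,*

$$
J^0(t,0,j;u)\ge\varepsilon\,\mathbb E_{t,j}\int_t^T|u|^2ds\qquad\text{for all }j\in\mathcal S,\ u\in\mathcal U[t,T].
$$

*Then (2.3) has a strongly regular solution on $[t,T]$.*

## 3 Representation of the Cost Functional at Intermediate Times

A pair $(X,u)$ on $[t,T]$ is called *homogeneous* if it solves (2.1) with $b=\sigma=0$ and a square-integrable $\mathcal F_t$-measurable initial state. For $w\in\mathcal U[t,T]$, let $X^w$ be the homogeneous state with control $w$ and $X^w(t)=0$. We extend $w$ and $X^w$ by zero to earlier times when needed. Define the random variables

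$$
\begin{aligned}
\Lambda_t(X,u;w)&=\langle GX(T),X^w(T)\rangle+\int_t^T\big[\langle QX+S^\top u,X^w\rangle+\langle SX+Ru,w\rangle\big]ds,\\
\ell_t(w)&=\langle g,X^w(T)\rangle+\int_t^T\big[\langle q,X^w\rangle+\langle\rho,w\rangle\big]ds.
\end{aligned}
$$

Suppose that $(X,u)$ is optimal at $(t,x,i)$. Expanding $J(t,x,i;u+\epsilon w)$ in $\epsilon$ shows that $J^0(t,0,i;\cdot)\ge0$ and that, for every $s\in[t,T)$,

$$
\mathbb E\big[\Lambda_s(X,u;w)+\ell_s(w)\big]=0\quad\text{for all }w\in\mathcal U[s,T]\text{ vanishing off }\{\alpha(t)=i\}. \tag{3.1}
$$

Let $\mathcal F^t_s$ be the completed $\sigma$-field generated by $W(r)-W(t)$ and $\alpha(r)$ for $t\le r\le s$. Let $\mathcal V_{t,j}$ be the Hilbert space of $\{\mathcal F^t_s\}$-progressive controls vanishing off $\{\alpha(t)=j\}$, normed by $\|v\|^2=\mathbb E_{t,j}\int_t^T|v|^2ds$. As in [18, Proposition 3.1],

$$
J^0(t,x,j;v)=\langle M_2(t,j)v,v\rangle+2\langle M_1(t,j)x,v\rangle+\langle M_0(t,j)x,x\rangle,\qquad v\in\mathcal V_{t,j}.
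$$

Here $M_2(t,j)$ is self-adjoint on $\mathcal V_{t,j}$, $M_1(t,j)$ maps $\mathbb R^n$ into $\mathcal V_{t,j}$, and $M_0(t,j)$ is a symmetric matrix. By (2.2), their norms are bounded uniformly in $(t,j)$.

A *weight at $(t,j)$* is a real square-integrable $\mathcal F_t$-measurable random variable vanishing off $\{\alpha(t)=j\}$. Under $\mathbb P_{t,j}$, the $\sigma$-fields $\mathcal F_t$ and $\mathcal F^t_T$ are independent. Hence, for a weight $\xi$ and $v\in\mathcal V_{t,j}$, the control $\xi v$ has norm $\|\xi\|\|v\|$ in $\mathcal U[t,T]$. We may therefore define $\Pi_\xi u\in\mathcal V_{t,j}$ by

$$
\langle\Pi_\xi u,v\rangle=\mathbb E\int_t^T\langle u,\xi v\rangle\,ds,\qquad v\in\mathcal V_{t,j},
$$

and we have $\|\Pi_\xi u\|\le\|\xi\|\|u\|$.

**Lemma 3.1.** *Let $(X,u)$ be homogeneous on $[t,T]$, let $\xi$ be a weight at $(t,j)$, and let $v\in\mathcal V_{t,j}$. Then*

$$
\mathbb E\Lambda_t(X,u;\xi v)=\big\langle M_2(t,j)\Pi_\xi u+M_1(t,j)\mathbb E[\xi X(t)],\,v\big\rangle. \tag{3.2}
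$$

*Proof.* Both sides are continuous and linear in $(X(t),u)$, and depend only on its restriction to $\{\alpha(t)=j\}$. Since $\mathcal F_s=\mathcal F_t\vee\mathcal F^t_s$, the pairs $(\xi'x,\xi'v')$ span a dense subspace of such restrictions, where $\xi'$ is a weight, $x\in\mathbb R^n$ and $v'\in\mathcal V_{t,j}$. For these pairs, independence shows that both sides equal $\mathbb E[\xi\xi']\langle M_2v'+M_1x,v\rangle$. ∎

We say that the problem is *convex at $t$* if $J^0(t,0,j;\cdot)\ge0$ for all $j$.

**Lemma 3.2.** *If $J^0(t,0,i;\cdot)\ge0$ for one $i$, then the problem is convex at $t$, and $M_2(s,j)\ge0$ for all $(s,j)\in[t,T)\times\mathcal S$.*

*Proof.* Let $s>t$. The weight $\xi=\mathbf 1_{\{\alpha(t)=i,\,\alpha(s)=j\}}$ is nonzero. For $w=\xi v$, (3.2) gives

$$
0\le\mathbb E\Lambda_s(X^w,w;w)=\|\xi\|^2\langle M_2(s,j)v,v\rangle .
$$

Thus $M_2(s,j)\ge0$. If $w=\sum_k\xi_kv_k$ is a finite sum with orthonormal weights at $(s,j)$, then $\mathbb E\Lambda_s(X^w,w;w)=\sum_k\langle M_2(s,j)v_k,v_k\rangle\ge0$. By density and summation over $j$, this form is nonnegative on $\mathcal U[s,T]$. Letting $s\downarrow t$ gives nonnegativity on $\mathcal U[t,T]$, which proves the remaining assertions. ∎

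The next lemma expresses the fact that the control cannot track the jumps of the chain.

**Lemma 3.3.** *(i) Let $X$ solve the state equation on $[a,t]$, and let $\xi$ be bounded and $\sigma(\alpha(r):r\le t)$-measurable. Then*

$$
\mathbb E[\xi X(t)]=\mathbb E\big[\mathbb E(\xi\mid\mathcal F_a)X(a)\big]+\mathbb E\Big[\xi\int_a^t(AX+Bu+b)\,ds\Big]. \tag{3.3}
$$

*(ii) Let $\tau<t<T$ and $j\in\mathcal S$, and let $F\in\sigma(\alpha(r):r\le\tau)$ have positive probability. For $0<h<t-\tau$, there are weights $\xi_h$ at $(t,j)$, of norm one and vanishing off $F$, such that every homogeneous pair on $[\tau,T]$ satisfies*

$$
|\mathbb E[\xi_hX(t)]|\le\omega(h)\big(\|X(\tau)\|+\|u\|\big). \tag{3.4}
$$

*Here $\omega$ does not depend on the pair, and $\omega(h)\to0$ as $h\to0$.*

*Proof.* (i) The process $W$ remains a Brownian motion when the filtration is enlarged by the whole path of $\alpha$. Hence the stochastic integral in (2.1) has zero expectation against $\xi$.

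(ii) Since $L\ge2$, we can choose $j'\ne j$. Put

$$
\Gamma_h=F\cap\{\alpha(t-h)=j',\ \alpha(t)=j\},\qquad \xi_h=\mathbb P(\Gamma_h)^{-1/2}\mathbf 1_{\Gamma_h}.
$$

Irreducibility gives $\mathbb P(\Gamma_h)>0$, and the Markov property gives $\|\mathbb E(\xi_h\mid\mathcal F_{t-h})\|^2=p_{j'j}(h)$. By (3.3) and (2.2), inequality (3.4) holds with

$$
\omega(h)=c\Big[p_{j'j}(h)^{1/2}+\int_{t-h}^t\bar A\,ds+\Big(\int_{t-h}^t\bar B^2ds\Big)^{1/2}\Big],
$$

which tends to zero. ∎

## 4 Regular Solvability of the Riccati Equation

We first recall what a regular solution provides. Given such a solution $P$ on $[t,T]$, put $\Theta^*=-\hat R^\dagger\hat S$. Let $(\eta,\zeta,N)$ be the adapted solution of the linear BSDE

$$
\begin{cases}
d\eta=-\big[(A+B\Theta^*)^\top\eta+(C+D\Theta^*)^\top(\zeta+P\sigma)+\Theta^{*\top}\rho+Pb+q\big]ds+\zeta\,dW+dN,\\
\eta(T)=g,
\end{cases}
$$

where $N$ is a square-integrable martingale orthogonal to $W$. Set $\hat\rho=B^\top\eta+D^\top(\zeta+P\sigma)+\rho$. For the initial regime $i$, the range condition of [18] takes the form

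$$
\hat\rho\in\mathcal R(\hat R)\quad ds\otimes d\mathbb P_{t,i}\text{-a.e.},\qquad \mathbb E_{t,i}\int_t^T|\hat R^\dagger\hat\rho|^2ds<\infty. \tag{4.1}
$$

The following lemma is the completion of squares of [7, 18].

**Lemma 4.1.** *Suppose that (2.3) has a regular solution on $[t,T]$. For each $i$, open-loop solvability at $(t,x,i)$ for some $x$, closed-loop solvability at $(t,i)$, and condition (4.1) are equivalent. If (4.1) holds for all $i$, then $(\Theta^*,-\hat R^\dagger\hat\rho)$ is a closed-loop optimal strategy on $[t,T]$.*

*Proof.* Put $v=u-\Theta^*X$. Itô's formula for $\langle PX+2\eta,X\rangle$ yields

$$
\begin{aligned}
J(t,x,i;u)={}&\mathbb E_{t,i}\Big\{\langle P(t,i)x+2\eta(t),x\rangle+\int_t^T\big[\langle P\sigma+2\zeta,\sigma\rangle+2\langle\eta,b\rangle\big]ds\Big\}\\
&+\mathbb E_{t,i}\int_t^T\langle\hat Rv+2\hat\rho,v\rangle\,ds.
\end{aligned}\tag{4.2}
$$

For fixed $x$, the map $u\mapsto v$ is a bijection of $\mathcal U[t,T]$, because $A+B\Theta^*$ and $C+D\Theta^*$ satisfy (H1). The last term of (4.2) is a convex functional of $v$ that does not involve $x$. Its minimizers are the solutions of $\hat Rv+\hat\rho=0$ under $\mathbb P_{t,i}$. A square-integrable solution exists exactly when (4.1) holds, and then $-\hat R^\dagger\hat\rho\,\mathbf 1_{\{\alpha(t)=i\}}$ is one. ∎

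It remains to produce regular solutions from open-loop information. Suppose that the problem is convex at $t_0$. For $\varepsilon\in(0,1]$, Theorem 2.2 gives a strongly regular solution $P_\varepsilon$ on $[t_0,T]$ of (2.3) with $R$ replaced by $R+\varepsilon I$. Write

$$
\hat S_\varepsilon=B^\top P_\varepsilon+D^\top P_\varepsilon C+S,\qquad \hat R_\varepsilon=R+\varepsilon I+D^\top P_\varepsilon D,\qquad\Theta_\varepsilon=-\hat R_\varepsilon^{-1}\hat S_\varepsilon.
$$

For $t\in[t_0,T)$, the control $u_\varepsilon=\Theta_\varepsilon X$ of the homogeneous system started at $(t,x,j)$ defines an element of $\mathcal V_{t,j}$. By (4.2), it minimizes $J^0(t,x,j;v)+\varepsilon\|v\|^2$. Hence, with the operators taken at $(t,j)$,

$$
u_\varepsilon=-(M_2+\varepsilon I)^{-1}M_1x,\qquad\langle P_\varepsilon(t,j)x,x\rangle=\langle M_0x,x\rangle+\langle M_1x,u_\varepsilon\rangle. \tag{4.3}
$$

Let $K_\varepsilon$ solve the Lyapunov equation

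$$
\begin{aligned}
\dot K_\varepsilon&+K_\varepsilon(A+B\Theta_\varepsilon)+(A+B\Theta_\varepsilon)^\top K_\varepsilon+(C+D\Theta_\varepsilon)^\top K_\varepsilon(C+D\Theta_\varepsilon)\\
&+\Theta_\varepsilon^\top\Theta_\varepsilon+\sum_k\lambda_{jk}K_\varepsilon(s,k)=0,\qquad K_\varepsilon(T,j)=0.
\end{aligned}
$$

Itô's formula gives $\langle K_\varepsilon(t,j)x,x\rangle=\|u_\varepsilon\|^2$, so $K_\varepsilon\ge0$. Since $\|(M_2+\varepsilon I)^{-1}M_2\|\le1$, (4.3) shows that

$$
M_2(t,j)v+M_1(t,j)x=0\quad\Longrightarrow\quad\langle K_\varepsilon(t,j)x,x\rangle\le\|v\|^2\ \text{ for all }\varepsilon. \tag{4.4}
$$

Define $\kappa_\varepsilon(s)=1+\sum_j\operatorname{tr}K_\varepsilon(s,j)$. Take traces in the Lyapunov equation, discard the nonnegative terms coming from the diffusion and from $k\ne j$, and use $|K_\varepsilon|\le\operatorname{tr}K_\varepsilon$. This gives

$$
\operatorname{tr}\dot K_\varepsilon+|\Theta_\varepsilon|^2\le\big(2|A|+|\lambda_{jj}|+2|B||\Theta_\varepsilon|\big)\operatorname{tr}K_\varepsilon.
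$$

With $\varphi=2\bar A+\max_j|\lambda_{jj}|\in L^1$, Young's inequality and summation over $j$ yield

$$
\dot\kappa_\varepsilon+\tfrac12\sum_j|\Theta_\varepsilon(s,j)|^2\le\varphi\,\kappa_\varepsilon+2\bar B^2\kappa_\varepsilon^2\qquad\text{a.e.} \tag{4.5}
$$

**Proposition 4.2.** *Suppose that the problem is convex at $t_0$, and that $\kappa_\varepsilon(t)$ is bounded uniformly in $t\in(t_0,T)$ and $\varepsilon\in(0,1]$. Then (2.3) has a regular solution on $[t_0,T]$.*

*Proof.* By continuity the bound holds on $[t_0,T]$. Integrating (4.5) shows that $\Theta_\varepsilon$ is bounded in $L^2$, and (4.3) shows that $P_\varepsilon$ is uniformly bounded. We now pass to the limit, in the spirit of [7]. We have $\hat S_\varepsilon+\hat R_\varepsilon\Theta_\varepsilon=0$ and

$$
-\dot P_\varepsilon=P_\varepsilon A+A^\top P_\varepsilon+C^\top P_\varepsilon C+Q+\hat S_\varepsilon^\top\Theta_\varepsilon+\sum_k\lambda_{jk}P_\varepsilon(s,k). \tag{4.6}
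$$

The functions $|\hat S_\varepsilon|$ are dominated by one $L^2$ function, so the family $P_\varepsilon$ is equicontinuous. Along a sequence $\varepsilon\to0$, we therefore have $P_\varepsilon\to P$ uniformly and $\Theta_\varepsilon\to\Theta$ weakly in $L^2$. Then $\hat S_\varepsilon\to\hat S$ in $L^2$ and $\hat R_\varepsilon\to\hat R$ in $L^\infty$.

It follows that $\hat R\ge0$, that $\hat S+\hat R\Theta=0$, and that $(P,\Theta)$ satisfies the integrated form of (4.6). Consequently $\mathcal R(\hat S)\subseteq\mathcal R(\hat R)$ and $\hat R^\dagger\hat S=-\hat R^\dagger\hat R\Theta\in L^2$. Finally, $\hat S^\top\Theta=-\Theta^\top\hat R\Theta=-\hat S^\top\hat R^\dagger\hat S$, so $P$ is a regular solution. ∎

## 5 Open-loop and Closed-loop Solvabilities for Generic Drifts

We can now prove the main theorem.

**Theorem 5.1.** *Let (H0)–(H2) hold. There are meagre linear subspaces $\mathcal N_1,\dots,\mathcal N_L$ of $\mathfrak B$, independent of $(b,\sigma,g,q,\rho)$, with the following property. For every $(\sigma,g,q,\rho)$ there exist $b_1,\dots,b_L\in\mathfrak B$ such that, whenever*

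$$
b\notin\bigcup_{j=1}^L(b_j+\mathcal N_j), \tag{5.1}
$$

*the following statements are equivalent for every $(t,i)\in[0,T)\times\mathcal S$:*

*(i) Problem (M-SLQ) is open-loop solvable at $(t,x,i)$ for some $x\in\mathbb R^n$.*

*(ii) Problem (M-SLQ) is closed-loop solvable at $(t,i)$.*

*(iii) The Riccati equation (2.3) has a regular solution on $[t,T]$, and (4.1) holds.*

*In particular, under (5.1), the problem is closed-loop solvable on $[t,T]$ if and only if, for each $i$, it is open-loop solvable at $(t,x,i)$ for at least one $x$.*

*Proof. Step 1: a family of subspaces.* For $\tau\in[0,T)$ and $i\in\mathcal S$, the event

$$
F_{\tau,i}=\{\alpha(r)=i\text{ for all }r\in[0,\tau]\}
$$

has positive probability. Let $\mathcal G_{\tau,i}$ be the set of triples $(b,z,u)\in\mathfrak B\times L^2_{\mathcal F_\tau}(\Omega;\mathbb R^n)\times\mathcal U[\tau,T]$ for which the solution of (2.1) with $X(\tau)=z$ and $\sigma=0$ satisfies

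$$
\mathbb E\Lambda_\tau(X,u;w)=0\quad\text{for all }w\in\mathcal U[\tau,T]\text{ vanishing off }F_{\tau,i}. \tag{5.2}
$$

By (2.2), $\mathcal G_{\tau,i}$ is a closed linear subspace. Let $\mathcal N_{\tau,i}$ be its projection on $\mathfrak B$. Restricting a trajectory to a shorter interval shows that $\mathcal N_{\tau,i}\subseteq\mathcal N_{\tau',i}$ for $\tau\le\tau'$.

*Step 2: if the problem is convex at $\tau$ and $\mathcal N_{\tau,i}$ is not meagre, then (2.3) has a regular solution on $[\tau,T]$.*

A bounded linear map between Banach spaces with non-meagre range is onto and open [6, Theorem 2.11]. Hence there is $c_0$ such that every $b\in\mathfrak B$ belongs to a triple $(b,z,u)\in\mathcal G_{\tau,i}$ with $\|z\|+\|u\|\le c_0\|b\|$.

Fix $t\in(\tau,T)$, $j\in\mathcal S$, $x\in\mathbb R^n$ and $v\in\mathcal V_{t,j}$. The operators below are taken at $(t,j)$. Let $\xi_h$ be given by Lemma 3.3(ii) with $F=F_{\tau,i}$. For $0<\delta<T-t$, take

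$$
b=\xi_h\,\delta^{-1}\mathbf 1_{[t,t+\delta]}\,x,\qquad\|b\|=|x|,
$$

and choose $(z,u)$ as above. On $[t,T]$, the corresponding state is $X=X^1+\xi_hZ_\delta$. Here $(X^1,u)$ is homogeneous on $[\tau,T]$ with $X^1(\tau)=z$, and

$$
dZ_\delta=\big(AZ_\delta+\delta^{-1}\mathbf 1_{[t,t+\delta]}x\big)ds+CZ_\delta\,dW,\qquad Z_\delta(t)=0.
$$

Taking $w=\xi_hv$ in (5.2) and using Lemma 3.1, we obtain

$$
0=\langle\Pi_{\xi_h}u,M_2v\rangle+\langle M_1\mathbb E[\xi_hX^1(t)],v\rangle+\mathbb E_{t,j}\Lambda_t(Z_\delta,0;v).
$$

The first term is at most $c_0|x|\|M_2v\|$ in absolute value. By (3.4), the second is at most $c\,\omega(h)|x|\|v\|$. The third does not depend on $h$. Letting $h\to0$ gives

$$
|\mathbb E_{t,j}\Lambda_t(Z_\delta,0;v)|\le c_0|x|\,\|M_2v\|. \tag{5.3}
$$

Let $Z_0$ be the uncontrolled homogeneous state with $Z_0(t)=x$, and put $\phi_\delta(s)=\min\{1,(s-t)/\delta\}$. Then $Z_\delta-\phi_\delta Z_0$ starts from zero and solves the uncontrolled state equation with $\sigma=0$ and inhomogeneous drift $\delta^{-1}\mathbf 1_{[t,t+\delta]}(x-Z_0)$. This drift tends to zero in $\mathfrak B$ as $\delta\to0$. By (2.2) and dominated convergence,

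$$
\mathbb E_{t,j}\Lambda_t(Z_\delta,0;v)\longrightarrow\mathbb E_{t,j}\Lambda_t(Z_0,0;v)=\langle M_1x,v\rangle.
$$

Thus (5.3) yields

$$
|\langle M_1x,v\rangle|\le c_0|x|\,\|M_2v\|,\qquad v\in\mathcal V_{t,j}.
$$

As in Douglas' lemma [5], $M_2v\mapsto-\langle M_1x,v\rangle$ is then a well-defined functional of norm at most $c_0|x|$ on the range of $M_2$. The Riesz theorem provides $v_x\in\mathcal V_{t,j}$ with

$$
M_2v_x+M_1x=0,\qquad\|v_x\|\le c_0|x|.
$$

The constant $c_0$ does not depend on $(t,j)$. By (4.4), $\kappa_\varepsilon\le1+nLc_0^2$ on $(\tau,T)$, and Proposition 4.2 applies.

*Step 3: the exceptional set.* Let $\mathcal T$ be the set of $\tau\in[0,T)$ such that the problem is convex at $\tau$ but (2.3) has no regular solution on $[\tau,T]$. Put

$$
\mathcal N_i=\{0\}\cup\bigcup_{\tau\in\mathcal T}\mathcal N_{\tau,i}.
$$

The union is increasing in $\tau$, so it is a linear subspace and can be taken over a countable subset of $\mathcal T$. By Step 2, it is meagre.

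Now fix $(\sigma,g,q,\rho)$. Let $\mathcal E_i$ be the set of drifts for which the problem is open-loop solvable at some $(t,x,i)$ with $t\in\mathcal T$. Take $b,b'\in\mathcal E_i$, with corresponding initial times $t,t'$, and let $\tau=\max\{t,t'\}\in\mathcal T$. Since $F_{\tau,i}\subseteq\{\alpha(t)=\alpha(t')=i\}$, we may subtract the two identities (3.1) at time $\tau$. The terms involving $\sigma,g,q,\rho$ cancel, and we obtain $b-b'\in\mathcal N_{\tau,i}$. Hence $\mathcal E_i\subseteq b_i+\mathcal N_i$ for some $b_i$.

Suppose that (5.1) and (i) hold. By Lemma 3.2 the problem is convex at $t$. Since $b\notin\mathcal E_i$, we have $t\notin\mathcal T$, so (2.3) has a regular solution on $[t,T]$. Lemma 4.1 now gives (iii). The same lemma gives (iii)⇒(ii) and the last assertion, while (ii)⇒(i) is immediate. ∎

**Corollary 5.2.** *Let (H0)–(H2) hold.*

*(i) Let $\bar b$ lie outside the meagre set $\bigcup_j\mathcal N_j$. For arbitrary data $(b,\sigma,g,q,\rho)$, the equivalences of Theorem 5.1 hold with drift $b+\theta\bar b$ for all but at most $L$ values of $\theta\in\mathbb R$.*

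*(ii) Fix $(\sigma,g,q,\rho)$ and $(t,i)$. Either the problem is closed-loop solvable at $(t,i)$ for every $b\in\mathfrak B$, or the drifts for which it is open-loop solvable at $(t,x,i)$ for some $x$ form a meagre set.*

*Proof.* (i) The line $b+\mathbb R\bar b$ meets each $b_j+\mathcal N_j$ at most once.

(ii) Suppose that this set of drifts is not meagre. It then contains a drift satisfying (5.1), so a regular solution exists on $[t,T]$. By Lemma 4.1, the set consists of those $b$ for which $\hat Rv+\hat\rho=0$ has a square-integrable solution under $\mathbb P_{t,i}$. The process $\hat\rho$ is a continuous affine function of $b$. The set is therefore a translate of the projection of a closed subspace of $\mathfrak B\times\mathcal U[t,T]$. By the open mapping theorem it equals $\mathfrak B$, and Lemma 4.1 completes the proof. ∎

## 6 Open-loop and Closed-loop Solvabilities for an Explicit Drift

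The subspaces $\mathcal N_j$ depend on the coefficients. For bounded $B$, we now give one perturbation that works for all coefficients.

Let $\chi_p(s)=(-1)^{\lfloor2^ps/T\rfloor}$ be the Rademacher functions. For $k\ge1$, put

$$
\delta_k=2^{-nk^5}T,\qquad d_k(s)=\big(\chi_{nk^5+1}(s),\dots,\chi_{nk^5+n}(s)\big)^\top.
$$

The intervals $[p\delta_k,(p+1)\delta_k)$, $p=0,1,\dots$, are the *cells of level $k$*. On each of them, the functions $\chi_p$ with $p\le nk^5$ are constant. Those with $p>nk^5$ have mean zero and are pairwise orthogonal. Let $I_k(\tau)$ be the cell of level $k$ that follows the one containing $\tau$. Define

$$
f_k(\tau,s)=\frac{\mathbf 1_{I_k(\tau)}(s)}{k^2\delta_k}\,d_k(\tau),\qquad b_*(s)=\sum_{\tau}\sum_{k\ge1}f_k(\tau,s), \tag{6.1}
$$

where $\tau$ runs over the jump times of $\alpha$. Thus each jump triggers a short pulse at every level. We have $f_k(\tau,s)=0$ for $s\le\tau$, and $\int|f_k(\tau,s)|\,ds=\sqrt n\,k^{-2}$. The number of jumps in $[0,T]$ is square integrable, so $b_*\in\mathfrak B$.

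**Theorem 6.1.** *Let (H0)–(H2) hold, and let $B(\cdot,j)\in L^\infty$ for all $j$. Suppose that*

$$
b(s)=b^0(s,\alpha(s))+\theta\,b_*(s),\qquad\theta\ne0,
$$

*with deterministic $b^0(\cdot,j)\in L^1$. Suppose also that $\sigma,q,\rho$ are deterministic functions of $(s,\alpha(s))$ and that $g$ is a deterministic function of $\alpha(T)$. Then, for every $t_0\in[0,T)$, the following statements are equivalent:*

*(i) Problem (M-SLQ) is open-loop solvable at $(t_0,x,i)$ for all $(x,i)\in\mathbb R^n\times\mathcal S$.*

*(ii) Problem (M-SLQ) is closed-loop solvable on $[t_0,T]$.*

*(iii) Equation (2.3) has a regular solution on $[t_0,T]$, and (4.1) holds with $t=t_0$ for all $i$.*

*Proof.* By Lemma 4.1, it suffices to show that (i) implies the existence of a regular solution. Assume that (i) holds and that there is none. The problem is convex at $t_0$, so the objects of Section 4 are defined.

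*Step 1: a lower bound on $\kappa_\varepsilon$.* Subtract the identities (3.1) for the initial states $x$ and $0$, and apply Lemma 3.1 with $\xi=\mathbf 1_{\{\alpha(t_0)=i\}}$. This shows that $M_1(t_0,i)x$ lies in the range of $M_2(t_0,i)$ for all $(x,i)$. By (4.4), $\sup_\varepsilon\kappa_\varepsilon(t_0)<\infty$.

By (4.5), $(1/\kappa_\varepsilon)'\ge-\varphi/\kappa_\varepsilon-2\bar B^2$. Since $\bar B$ is bounded, there is $c_1>0$ such that

$$
\frac1{\kappa_\varepsilon(t)}\le c_1\Big(\frac1{\kappa_\varepsilon(s)}+s-t\Big),\qquad t_0\le t\le s\le T,\quad\varepsilon\in(0,1]. \tag{6.2}
$$

By Proposition 4.2, there are $\varepsilon_p$ and $s_p\to t_1\in[t_0,T]$ with $\kappa_{\varepsilon_p}(s_p)\to\infty$. Taking $t=t_0$ in (6.2) shows that $t_1>t_0$. The same inequality gives

$$
\sup_\varepsilon\kappa_\varepsilon(t)\ge\frac1{c_1(t_1-t)},\qquad t\in[t_0,t_1). \tag{6.3}
$$

Let $(X,u)$ agree on $\{\alpha(t_0)=i\}$ with an optimal pair for $(t_0,0,i)$, for each $i$. Then (3.1) holds for all $w\in\mathcal U[s,T]$, $s\ge t_0$. We shall contradict $\|u\|<\infty$. From now on, constants may depend on the data and on $(X,u)$, but not on $\varepsilon$ or on the indices $k,a$ below.

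*Step 2: test weights.* Fix a large $k$, write $\delta=\delta_k$, and let

$$
\mathcal A_k=\{a\in2\delta\mathbb Z:\ t_0\le a,\ a+2\delta<t_1\}.
$$

For each $j$, use (H0) to choose $j'\ne j$ with $\lambda_{j'j}>0$. Fix $a\in\mathcal A_k$, $j\in\mathcal S$ and $l\in\{1,\dots,n\}$, and put $t=a+2\delta$.

Let $\Gamma$ be the event that $\alpha(a)=j'$ and that the chain has exactly one jump in $(a,t]$, which leads to $j$ and occurs at a time $\tau<a+\delta$. For bounded Borel $\psi$,

$$
\mathbb E[\mathbf 1_\Gamma\psi(\tau)\mid\mathcal F_a]=\mathbf 1_{\{\alpha(a)=j'\}}\int_a^{a+\delta}\psi(r)\gamma(r)\,dr,\qquad
\gamma(r)=\lambda_{j'j}\,e^{\lambda_{j'j'}(r-a)+\lambda_{jj}(t-r)}.
$$

The density $\gamma$ is bounded below by a positive constant. Define

$$
\xi=\xi_{a,j,l}=\frac{\chi_{nk^5+l}(\tau)}{\sqrt\delta\,\gamma(\tau)}\,\mathbf 1_\Gamma.
$$

This is a bounded weight at $(t,j)$ that depends only on the path of $\alpha$ on $[a,t]$. It satisfies $\|\xi\|\le c$ and $\mathbb E(\xi\mid\mathcal F_a)=0$. If $Y_1$ and $Y_2$ are bounded and measurable for $\mathcal F_a$ and $\mathcal F^t_T$ respectively, then $\mathbb E[\xi Y_1Y_2]=\mathbb E[\xi Y_1]\,\mathbb E_{t,j}[Y_2]=0$. Therefore

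$$
\mathbb E(\xi\mid\mathcal F_a\vee\mathcal F^t_T)=0. \tag{6.4}
$$

On $\Gamma$, the points $\tau$ and $a$ lie in the same cell of level $k$. Hence $f_{k'}(\tau,\cdot)=f_{k'}(a,\cdot)$ for $k'<k$, and

$$
b_*=b^-+\sum_{k'\ge k}f_{k'}(\tau,\cdot)+b^+\qquad\text{on }\Gamma. \tag{6.5}
$$

Here $b^-$ consists of $\sum_{k'<k}f_{k'}(a,\cdot)$ and of the pulses triggered up to time $a$, so its whole path is $\mathcal F_a$-measurable. The middle sum vanishes outside $(a,t)$. The process $b^+$ consists of the pulses triggered after $t$, so it vanishes on $[0,t]$ and is $\{\mathcal F^t_s\}$-progressive. By (6.4) and the orthogonality of the Rademacher functions,

$$
\mathbb E\Big[\xi\int_a^tb_*\,ds\Big]=\sum_{k'\ge k}k'^{-2}\,\mathbb E[\xi\,d_{k'}(\tau)]=\mathbb P(\alpha(a)=j')\,\frac{\sqrt\delta}{k^2}\,e_l, \tag{6.6}
$$

where $e_l$ is the $l$-th unit vector.

*Step 3: testing stationarity.* On $[t,T]$, write $X=X^1+X^2$, where $(X^1,u)$ is homogeneous and $X^1(t)=X(t)$. Thus $X^2$ is the uncontrolled state driven by $(b,\sigma)$ from $X^2(t)=0$. By (6.5), it coincides on $\Gamma$ with the process $\tilde X^2$ obtained by replacing $b_*$ with $b^-+b^+$.

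For $v\in\mathcal V_{t,j}$, our assumptions on the data make $\Lambda_t(\tilde X^2,0;v)+\ell_t(v)$ integrable and $\mathcal F_a\vee\mathcal F^t_T$-measurable. By (6.4), its product with $\xi$ has mean zero. Taking $w=\xi v$ in (3.1) thus gives $\mathbb E\Lambda_t(X^1,u;\xi v)=0$. With $y_l=\mathbb E[\xi_{a,j,l}X(t)]$, Lemma 3.1 and (4.4) yield

$$
\langle K_\varepsilon(t,j)y_l,y_l\rangle\le\|\Pi_{\xi_{a,j,l}}u\|^2. \tag{6.7}
$$

*Step 4: the vectors $y_l$ are almost orthogonal for most $a$.* Put $c_{a,j}=\theta\,\mathbb P(\alpha(a)=j')\sqrt\delta\,k^{-2}$ and $\bar b^0(s)=\max_j|b^0(s,j)|$. From (3.3), (6.6) and the boundedness of $B$,

$$
|y_l-c_{a,j}e_l|\le c\int_a^{a+2\delta}(\bar A+\bar b^0)\,ds+c\sqrt\delta\,\Big(\mathbb E\int_a^{a+2\delta}|u|^2ds\Big)^{1/2}.
$$

Call $a$ *good* if the right-hand side is at most $|\theta|\pi_0\sqrt\delta/(2\sqrt n\,k^2)$. The intervals $(a,a+2\delta)$ are disjoint. Hence the number $\nu_k$ of points of $\mathcal A_k$ that are not good satisfies

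$$
\nu_k\le c\,(k^2\delta^{-1/2}+k^4). \tag{6.8}
$$

For good $a$, the matrix $Y=(y_1,\dots,y_n)$ satisfies $|Y-c_{a,j}I|\le|c_{a,j}|/2$, so $YY^\top\ge c_{a,j}^2I/4$. Sum (6.7) over $l$ and $j$, take the supremum over $\varepsilon$, and use (6.3). We obtain

$$
\sum_{j,l}\|\Pi_{\xi_{a,j,l}}u\|^2\ge\frac{\theta^2\pi_0^2\,\delta}{4k^4}\Big(\frac1{c_1(t_1-a-2\delta)}-1\Big). \tag{6.9}
$$

*Step 5: summation over $a$.* Fix $(j,l)$, write $\xi_a=\xi_{a,j,l}$ and $v_a=\Pi_{\xi_a}u$, and extend $\xi_av_a$ by zero to $[t_0,T]$. If $a<a'$, then $\xi_{a'}$, $v_a$ and $v_{a'}$ are all $\mathcal F^{a+2\delta}_T$-measurable. By (6.4), the controls $\xi_av_a$ are pairwise orthogonal. Therefore

$$
\sum_a\|v_a\|^2=\Big\langle u,\sum_a\xi_av_a\Big\rangle\le c\|u\|\Big(\sum_a\|v_a\|^2\Big)^{1/2},
$$

and so $\sum_a\|v_a\|^2\le c\|u\|^2$. Since $\delta\cdot\#\mathcal A_k\le T$, summing (6.9) gives

$$
\sum_{a\text{ good}}\frac{\delta}{t_1-a-2\delta}\le c\,k^4. \tag{6.10}
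$$

On the other hand, the $p$-th largest element $a$ of $\mathcal A_k$ satisfies $t_1-a-2\delta\le2p\delta$, and $\#\mathcal A_k\ge(t_1-t_0)/(2\delta)-2$. By (6.8), the left-hand side of (6.10) is at least

$$
\frac12\sum_{p=\nu_k+1}^{\#\mathcal A_k}\frac1p\ \ge\ \frac12\log\frac{\#\mathcal A_k}{\nu_k+1}\ \ge\ \frac{n\log2}{4}\,k^5-c\log k
$$

for large $k$. This contradicts (6.10) as $k\to\infty$. ∎

## 7 Quadratic Growth of the Cost Functional and the Regular Solution of the Riccati Equation

We turn to the homogeneous problem. Fix $(t_0,i)\in[0,T)\times\mathcal S$, and let

$$
\mathcal K=\{w\in\mathcal U[t_0,T]:J^0(t_0,0,i;w)=0\}.
$$

We say that the cost has *quadratic growth at $(t_0,i)$* if, for some $\mu>0$,

$$
J^0(t_0,0,i;u)\ge\mu\inf_{w\in\mathcal K}\mathbb E_{t_0,i}\int_{t_0}^T|u-w|^2ds,\qquad u\in\mathcal U[t_0,T]. \tag{7.1}
$$

For a bounded operator $M\ge0$ on a Hilbert space, the spectral theorem shows that $\langle Mu,u\rangle\ge\mu\operatorname{dist}(u,\ker M)^2$ holds for all $u$ if and only if $M^2\ge\mu M$. Such a $\mu>0$ exists exactly when $M$ has closed range, and then $\|M^\dagger\|\le1/\mu$.

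**Theorem 7.1.** *Let (H0)–(H2) hold, and fix $(t_0,i)\in[0,T)\times\mathcal S$. The following statements are equivalent:*

*(i) $V^0(t_0,x,i)>-\infty$ for all $x\in\mathbb R^n$, and (7.1) holds for some $\mu>0$.*

*(ii) Equation (2.3) has a regular solution on $[t_0,T]$ with $\hat R(\cdot,j)^\dagger\in L^\infty(t_0,T)$ for every $j\in\mathcal S$.*

*In this case the homogeneous problem is closed-loop solvable on $[t_0,T]$.*

*Proof.* Let $\mathcal H$ be the subspace of controls in $\mathcal U[t_0,T]$ vanishing off $F=\{\alpha(t_0)=i\}$. Let $\mathbf M$ be the self-adjoint operator on $\mathcal H$ given by $\langle\mathbf Mu,w\rangle=\mathbb E\Lambda_{t_0}(X^u,u;w)$. Then (7.1) means that $\mathbf M\ge0$ and $\mathbf M^2\ge\mu\mathbf M$.

Suppose first that a regular solution exists. By (4.2), $V^0(t_0,x,i)=\langle P(t_0,i)x,x\rangle$ and

$$
\mathbf M=\mathcal L^*\hat R\,\mathcal L,\qquad\mathcal Lu=u-\Theta^*X^u,
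$$

where $\mathcal L$ is an isomorphism of $\mathcal H$. Thus $\mathbf M\ge0$, and $\mathbf M$ has closed range exactly when multiplication by $\hat R(s,\alpha(s))$ does. Since $p_{ij}(s-t_0)>0$ for all $j$ and $s>t_0$, the latter property is equivalent to $\hat R(\cdot,j)^\dagger\in L^\infty$ for all $j$. This proves (ii)⇒(i), and Lemma 4.1 gives the last assertion. It remains to derive a regular solution from (i).

*Step 1: propagation of quadratic growth.* By Lemma 3.2, the problem is convex at $t_0$. Let $t\in(t_0,T)$, $j\in\mathcal S$ and $v\in\mathcal V_{t,j}$. Take $\xi_h$ from Lemma 3.3(ii) with $\tau=t_0$, and put $w=\xi_hv\in\mathcal H$. By (3.2) and (3.4),

$$
\langle\mathbf Mw,w\rangle=\langle M_2(t,j)v,v\rangle,\qquad\|\mathbf Mw\|\le\|M_2(t,j)v\|+c\,\omega(h)\|v\|.
$$

Letting $h\to0$ gives $M_2(t,j)^2\ge\mu M_2(t,j)$. The same inequality holds at $(t_0,i)$, by using the weight $\mathbb P(F)^{-1/2}\mathbf 1_F$.

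For these pairs $(t,j)$, define the subspace

$$
\mathcal Z(t,j)=\{x\in\mathbb R^n:M_1(t,j)x\in\mathcal R(M_2(t,j))\}.
$$

For $x\in\mathcal Z(t,j)$, the control $v_x=-M_2^\dagger M_1x$ satisfies

$$
M_2v_x+M_1x=0,\qquad\|v_x\|\le c_0|x|, \tag{7.2}
$$

with $c_0$ independent of $(t,j)$. Call $(t,j)$ *full* if $\mathcal Z(t,j)=\mathbb R^n$. Finiteness of $V^0(t_0,x,i)$ forces $M_1(t_0,i)x\perp\ker M_2(t_0,i)$. As the range of $M_2(t_0,i)$ is closed, $(t_0,i)$ is full.

*Step 2: propagation of fullness.* Let $(s,j)$ be full. On $\{\alpha(s)=j\}$, let $\Psi$ be the matrix process whose $l$-th column is the homogeneous state started from $e_l$ at time $s$ with control $v_{e_l}$.

By (7.2), Lemma 3.1 and density, $\mathbb E\Lambda_s(\Psi e_l,v_{e_l};w)=0$ for all $w\in\mathcal U[s,T]$ vanishing off $\{\alpha(s)=j\}$. Apply Lemma 3.1 at $(t,j')$, where $t\in(s,T)$. It shows that the columns of $\mathbb E[\xi\Psi(t)]$ lie in $\mathcal Z(t,j')$ for every weight $\xi$ at $(t,j')$ vanishing off $\{\alpha(s)=j\}$. Since $\xi$ is arbitrary,

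$$
\mathcal R(\Psi(t))\subseteq\mathcal Z(t,j')\quad\text{a.s. on }\{\alpha(s)=j,\ \alpha(t)=j'\}. \tag{7.3}
$$

We draw two conclusions.

(a) *The pair $(t,j)$ is full for every $t\in(s,T)$.* Let $\Gamma=\{\alpha\equiv j\text{ on }[s,t]\}$, so that $\mathbb P_{s,j}(\Gamma)\ge e^{\lambda_{jj}T}$. By (3.3), (2.2) and (7.2),

$$
|\mathbb E(\Psi(t)\mid\Gamma)-I|\le c\Big[\int_s^t\bar A\,dr+\Big(\int_s^t\bar B^2dr\Big)^{1/2}\Big].
$$

The right-hand side is less than $1$ for $t-s\le h_0$, where $h_0>0$ does not depend on $(s,j)$. For such $t$, (7.3) shows that $(t,j)$ is full. Iteration proves (a).

(b) *If $j'\ne j$ and $\lambda_{jj'}>0$, then $(t,j')$ is full for some $t>s$ arbitrarily close to $s$.* For $0<h<(T-s)/2$, let

$$
\vartheta=\inf\{r\ge s:|\Psi(r)-I|\ge1/2\}\wedge(s+h).
$$

By continuity, $\vartheta>s$ almost surely. Under $\mathbb P_{s,j}$, the expected number of jumps from $j$ to $j'$ in $(s,\vartheta]$ is

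$$
\lambda_{jj'}\,\mathbb E_{s,j}\int_s^\vartheta\mathbf 1_{\{\alpha(r)=j\}}\,dr>0.
$$

At such a jump $\Psi$ is invertible. For a short time afterwards, $\Psi$ remains invertible and $\alpha$ remains at $j'$. Hence some rational $t\in(s,s+2h)$ satisfies $\mathbb P_{s,j}(\alpha(t)=j',\ \det\Psi(t)\ne0)>0$. Now (7.3) proves (b).

By (a), (b) and irreducibility, every pair in $(t_0,T)\times\mathcal S$ is full. Then (7.2) and (4.4) give $\kappa_\varepsilon\le1+nLc_0^2$ on $(t_0,T)$, and Proposition 4.2 provides a regular solution. ∎

**Remark 7.2.** Suppose that every element of $\mathcal K$ vanishes under $\mathbb P_{t_0,i}$. Then (7.1) is uniform convexity, and finiteness is automatic. The factorization of $\mathbf M$ also shows that $\hat R$ is invertible almost everywhere, so the solution in (ii) is strongly regular. This is the case treated in [18, Theorem 6.3].

## 8 Examples

The first example shows that two regimes are needed in all three theorems.

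**Example 8.1.** Let $L=1$, $n=1$, $m=2$, and

$$
dX=(u_1+b)\,ds+u_2\,dW,\qquad J=\mathbb E|X(T)|^2.
$$

For any $(t,x)$ and $b\in\mathfrak B$, martingale representation gives

$$
x+\int_t^Tb\,ds=z+\int_t^TZ\,dW,\qquad z\in L^2_{\mathcal F_t}(\Omega;\mathbb R).
$$

The control $u=(-z/(T-t),-Z)$ yields $X(T)=0$. So the problem is open-loop solvable at every initial pair, for every drift.

Under a closed-loop strategy, the terminal states for two different initial states differ by a nonzero multiple of a stochastic exponential. They cannot both vanish, so the problem is not closed-loop solvable for any drift.

Moreover, $u\mapsto X^u(T)$ maps onto $L^2_{\mathcal F_T}(\Omega;\mathbb R)$. Hence the Hessian has closed range, and statement (i) of Theorem 7.1 holds. But $\hat R=\operatorname{diag}(0,P)$ and $\hat S=(P,0)^\top$. A regular solution would have to vanish identically, which contradicts $P(T)=1$.

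The value $\theta=0$ must be excluded in Theorem 6.1, by [12, Example 1.1]. The next example shows that $B\in L^\infty$ cannot be relaxed to $B\in L^p$ with $p<\infty$, whatever process replaces $b_*$. The control in it is a weighted form of the one behind the reachability condition in [1].

**Example 8.2.** Let (H0) hold and $n=m=1$. Let $b\in\mathfrak B$ and $p\in[2,\infty)$ be arbitrary. Put

$$
Y(s)=\mathbb E\Big(\int_0^Tb\,dr\,\Big|\,\mathcal F_s\Big),\qquad\nu(s)=\mathbb E\,Y(s)^2.
$$

Choose $t_1\in(0,T)$ at which the nondecreasing function $\nu$ is differentiable, and choose $\gamma\in(0,1/p)$. Consider

$$
dX=(Bu+b)\,ds,\qquad B(s)=(t_1-s)^{-\gamma}\mathbf 1_{\{s<t_1\}},\qquad J(0,x,i;u)=\mathbb E_{0,i}|X(T)|^2.
$$

Then $B\in L^p$. Let $\beta(s)=\int_s^{t_1}B^2dr$, which is a multiple of $(t_1-s)^{1-2\gamma}$. Define $u=0$ on $[t_1,T]$ and

$$
u(s)=-B(s)\Big[\frac{x+Y(0)}{\beta(0)}+\int_{(0,s]}\frac{dY(r)}{\beta(r)}\Big],\qquad s<t_1.
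$$

Since $\nu(t_1)-\nu(r)=O(t_1-r)$,

$$
\|u\|^2=\frac{\mathbb E|x+Y(0)|^2}{\beta(0)}+\int_{(0,t_1)}\frac{d\nu(r)}{\beta(r)}<\infty.
$$

The stochastic Fubini theorem and the continuity of $\nu$ at $t_1$ give $X(T)=Y(T)-Y(t_1)$. Any other control changes $X(T)$ by an $\mathcal F_{t_1}$-measurable variable, which is orthogonal to this increment. Hence $u$ is optimal at $(0,x,i)$ for all $i$, and the optimal terminal state is unique and independent of $x$. As in Example 8.1, no closed-loop strategy can produce it for two different values of $x$.

Finally, the first alternative in Corollary 5.2(ii) is not confined to uniformly convex problems.

**Example 8.3.** Let $n=m=1$ and $G=1$. Let $B=R=r(s,j)$, where $r\ge0$ is bounded and measurable, and let all other data except $b$ vanish. The Riccati equation becomes

$$
\dot P-rP^2+\sum_k\lambda_{jk}P(s,k)=0,\qquad P(T,j)=1.
$$

Its solution takes values in $[0,1]$ and is regular, with $\hat R=r$. Since $\hat\rho=r\eta$, condition (4.1) holds for every $b\in\mathfrak B$. The cost is uniformly convex only if $r$ is bounded away from zero. By Theorem 7.1, it has quadratic growth exactly when $r$ is essentially bounded away from zero on $\{r>0\}$. This includes systems whose control is switched off in some regimes.
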